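# Your Step Is My Stride: How Much Ratings Beat Rankings under Arbitrary Miscalibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Shah proved that cardinal scores with arbitrary monotone miscalibrations recover a ranking with strictly higher probability than the comparisons they induce. Their theorem does not say by how much, and the advantage of their estimator can be arbitrarily small even under additive biases. We determine the size of the attainable advantage. Suppose that $m$ reviewers score a random fraction $p$ of the pairs of $n$ items, and let $L\ge\log(e/p)$ bound the average absolute log-ratio between the reviewers' step sizes. In the worst case, the best cardinal estimator multiplies the optimal ordinal success probability by
$$\exp\Big(\Theta\Big(\frac{\min\{m,n\}\log(1/p)}{L}\Big)\Big).$$
A polynomial-time estimator attains this order, and it strictly dominates all ordinal estimators even when the bound $L$ fails. For $p$ bounded away from $0$ and $1$, we also obtain a relative improvement in Kendall-tau distance that does not vanish with $n$. In the same regime, any estimator can be made dominant at a vanishing cost on all but extreme instances.

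## 1 Introduction

> *"Unfortunately, the actual numerical values in ratings data are essentially meaningless if taken at face value."* [Rab24]

One reviewer reports that paper $X$ beats paper $Y$ by one point. Another reports that $X$ beats paper $Z$ by three points. Is $Y$ better than $Z$? The second reviewer may simply take larger steps, and neither reviewer's scale need be linear. Now suppose that there are thousands of papers and thousands of such reports. How much are all these numbers worth, beyond the comparisons they imply?

Wang and Shah [WS19] showed that they are always worth something. In their model each reviewer distorts the true values by an unknown increasing function, and pairs of items are assigned to reviewers at random. Their ranking theorem [WS19, Theorem 5] gives an estimator that is strictly more likely to find the true ranking than any ordinal estimator, whatever the distortions.

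That guarantee is qualitative, and the improvement in their simulations shrinks as the number of items grows. They leave open the design of estimators for many items, bounds in terms of the miscalibration, and estimators that also exploit simple models when those models hold. Later approaches impose structure on the calibration functions [TWBX21], use many ratings per user [Rab24], or elicit additional reports [LK23]. To our knowledge, none of them quantifies the advantage in the original model. We address two questions:

- Can cardinal scores beat ordinal data by a margin that grows with the number of items, without a parametric model?
- What is the largest margin that can be guaranteed for a given amount of miscalibration?

The margin can be exponentially large. Its exponent is inversely proportional to a logarithmic index of disagreement among the reviewers, and we prove upper and lower bounds on this exponent that match up to universal constants. The index is finite for every instance, so our result contains the dominance theorem of [WS19]. The appendix treats Kendall-tau distance and adaptation to simple models.

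We keep the ranking model of [WS19] unchanged. In particular, scores are noiseless and each reviewer evaluates two items. We make no attempt to optimize constants.

## 2 Preliminaries

There are $n\ge3$ items with distinct values $x_1,\dots,x_n$. The true ranking $\pi^*$ satisfies $x_{\pi^*(1)}>\dots>x_{\pi^*(n)}$. There are $m$ reviewers with strictly increasing calibration functions $f_1,\dots,f_m:\mathbb R\to\mathbb R$. An *instance* is a choice of these values and functions. We assume $1<m<N$ and write
$$N=\binom n2,\qquad p=\frac mN,\qquad \Phi=\min\{m,n\}\log\frac1p .$$

The reviewers receive a uniformly random sequence of $m$ distinct pairs. Reviewer $j$ reports $f_j(x_i)$ for both items $i$ in the $j$th pair. Directing each pair from its better item to its worse item gives a directed acyclic graph (DAG) $D$. An ordinal estimator sees the assignment and $D$, and a cardinal estimator also sees the scores. Let $\mathcal D$ be the set of DAGs on $[n]$ with $m$ arcs, and let $\operatorname{topo}(D)$ be the set of topological orderings of $D$.

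If $\pi^*$ is uniform, then every pair $(\pi^*,D)$ with $\pi^*\in\operatorname{topo}(D)$ has probability $1/(n!\binom Nm)$. Hence, as in [WS19, Lemma 1], outputting any topological ordering is an optimal ordinal strategy. It succeeds with probability
$$P_{\rm ord}=\frac{|\mathcal D|}{n!\binom Nm}.$$

**Definition 1 (Gain).** The gain of an estimator $\widehat\pi$ on an instance is $G=\mathbb P(\widehat\pi=\pi^*)/P_{\rm ord}$. The probability is over the assignment and the estimator's randomness.

An estimator with $G>1$ on every instance strictly uniformly dominates every ordinal estimator in the sense of [WS19, Theorem 5], where the adversary may tailor the instance to $\pi^*$. This follows by averaging over $\pi^*$.

We call the space between positions $r$ and $r+1$ of a ranking *slot* $r$. A pair of items *spans* the slots between its two positions. Reviewer $j$'s *step* at slot $r$ is
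$$g_j(r)=f_j(x_{\pi^*(r)})-f_j(x_{\pi^*(r+1)})>0 .$$
On a pair spanning the set of slots $J$, this reviewer's two scores differ by $g_j(J):=\sum_{r\in J}g_j(r)$.

**Definition 2 (Miscalibration index).** The index of an instance is
$$\Lambda=\frac1{m(m-1)(n-1)}\sum_{j\ne j'}\sum_{r=1}^{n-1}\Big|\log\frac{g_j(r)}{g_{j'}(r)}\Big| .$$

Additive biases of any size give $\Lambda=0$. Arbitrary nonlinear calibrations with slopes in $[1,\kappa]$ give $\Lambda\le\log\kappa$. If every $f_j(x_i)$ lies in $\{1,\dots,\kappa\}$, then $\Lambda\le2\log\frac{\kappa-1}{n-1}$ by Jensen's inequality.

Outside the appendix, $c$ and $C$ denote positive universal constants whose values may change between occurrences.

## 3 Main results

We first describe the basic decision and then use it for ranking. The proofs are in Section 4.

### 3.1 A canonical setting

Consider two pairs of items, $e$ and $e'$. One is *short* and spans a single slot $r$. The other is *long* and spans a set $J\supsetneq\{r\}$. Two reviewers $j\ne j'$ are matched to the two pairs uniformly at random. We observe the score differences $y_e,y_{e'}>0$ and must decide which pair is long. Given a parameter $L>0$, we
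$$\text{declare $e$ long with probability }F\Big(\log\frac{y_e}{y_{e'}}\Big),\qquad\text{where } F(t)=\frac1{1+\exp(-t/L)}. \tag{1}$$
Define the *interval* and the *advantage* of this decision by
$$I=\Big[\log\frac{g_j(r)}{g_{j'}(J)},\ \log\frac{g_j(J)}{g_{j'}(r)}\Big],\qquad A=\int_IF' .$$
Exchanging $j$ and $j'$ reflects $I$ about zero and preserves $A$.

**Lemma 1.**

*(a) Rule (1) is correct with probability $(1+A)/2$, whichever pair is long.*

*(b) The interval $I$ contains $\log\frac{g_j(r)}{g_{j'}(r)}$ and $\log\frac{g_j(J)}{g_{j'}(J)}$, and its length is at least $\log\frac{g_j(J)}{g_j(r)}$. In particular, $0<A<1$.*

*(c) Every interval $I'$ that meets $[-KL,KL]$ satisfies $\int_{I'}F'\ge e^{-K-1}\min\{|I'|,L\}/(4L)$.*

#### 3.1.1 Connections to the literature

Rule (1) is the canonical estimator of [WS19], a relative of Cover's two-envelope strategy [Cov87], applied to logarithms of score differences instead of scores.

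Gravin, Sun and Tang [GST23] quantify the value of cardinal information in online problems with a single list of numbers. Their die-guessing game already exhibits advantages that are inversely logarithmic in the range of the numbers. Their hard distribution for three numbers is a randomly scaled and shifted arithmetic progression, and our hard instances have the same form.

The main work here is in passing from one decision to a whole ranking. We must find many simultaneous decisions without losing any ordinal success probability. We must also show that all $m$ score differences together are worth no more than these decisions.

### 3.2 Ranking

**Definition 3 (Plan).** A *plan* for $D$ is a topological ordering together with a collection of *switches*. A switch consists of two arcs and an involution of their endpoints that exchanges the two arcs. We require the following.

1. In the given ordering, one arc of the $k$th switch spans a single slot $r_k$, and the other spans a set $J_k\supsetneq\{r_k\}$.
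2. Different switches involve disjoint sets of items.
3. Applying any subset of the involutions gives a topological ordering.

The papers $X,Y,Z$ of the introduction form a switch if they occupy consecutive positions and $Y,Z$ were not compared. The involution exchanges $Y$ and $Z$. When $p$ is small, we use switches on four items whose long arc spans many slots. Section 4.2.1 gives a randomized polynomial-time rule that constructs a plan from $D$ alone.

**Our estimator $\widetilde\pi_L$.**

1. Relabel the items uniformly at random.
2. Construct a plan for $D$.
3. For each switch independently, decide by rule (1) which arc is long. Apply the involution if this decision disagrees with the plan's ordering.
4. Undo the relabeling and output the resulting ranking.

**Theorem 1.** *Let $n\ge3$, $1<m<N$ and $L\ge\log(e/p)$. The estimator $\widetilde\pi_L$ has gain $G>1$ on every instance. On every instance with $\Lambda\le L$, it has gain*
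$$G\ge\exp(c\,\Phi/L).$$

For example, suppose that half of the pairs are evaluated. The gain is then $e^{\Omega(n)}$ for nonlinear calibrations with bounded slope ratios, and $e^{\Omega(n/\log n)}$ for integer scores of polynomial size. It tends to infinity even when slopes differ by factors as large as $e^{o(n)}$.

For comparison, take $f_j(x)=x+jT$, so that $\Lambda=0$. Each decision of the estimator in [WS19] compares raw scores of two different reviewers. Its advantage is the increment of a bounded monotone function over an interval of fixed length, and this interval moves to infinity with $T$. Under the uniform prior, the gain of that estimator therefore tends to $1$ as $T\to\infty$.

No bound on $\Lambda$ needs to be known. Choose $L=2^k\log(e/p)$ with probability $1/(k(k+1))$ for $k\ge1$. Every choice has gain above $1$, so considering the least $k$ with $L\ge\Lambda$ shows that, on every instance,
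$$G\ge1+\frac{c}{\log^2(2+\Lambda)}\Big[\exp\Big(\frac{c\,\Phi}{\Lambda+\log(e/p)}\Big)-1\Big].$$

### 3.3 Optimality

The exponent in Theorem 1 cannot be improved beyond a constant factor, even by an estimator that gives up dominance and knows that the calibrations are affine.

**Theorem 2.** *Let $n\ge3$, $1<m<N$ and $L\ge1$. For every cardinal estimator, there is an instance with affine calibration functions and $\Lambda\le L$ on which*
$$G\le\exp(C\,\Phi/L).$$

Together, the two theorems show that for all $L\ge\log(e/p)$,
$$\log\ \sup_{\widehat\pi}\ \inf_{\Lambda\le L}G=\Theta\Big(\frac{\min\{m,n\}\log(1/p)}{L}\Big).$$

## 4 Proofs

We write $\mathbb E_{\mathcal D}$ for expectation over a *uniform* $D\in\mathcal D$ and any plan constructed from it. This differs from the law of the observed graph, which under a uniform $\pi^*$ is proportional to $|\operatorname{topo}(D)|$.

Let $d(\sigma,\sigma')$ be the Kendall-tau distance, the number of pairs that two rankings order differently. We use two standard bounds, the second for $0<\theta<1$:
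$$\frac{\binom{N-d}{m}}{\binom Nm}\le\min\Big\{(1-p)^d,\Big(1-\frac dN\Big)^m\Big\}, \tag{2}$$
$$\sum_\sigma\theta^{d(\sigma,\sigma')}=\prod_{k=1}^n\frac{1-\theta^k}{1-\theta}\le(1-\theta)^{-n}. \tag{3}$$

A ranking at distance $d$ from $\pi^*$ is topological exactly when the assignment avoids $d$ given pairs. So the observed graph satisfies $\mathbb E|\operatorname{topo}(D)|\le p^{-n}$, and Jensen's inequality gives
$$P_{\rm ord}=\mathbb E\big[1/|\operatorname{topo}(D)|\big]\ge p^n. \tag{4}$$

### 4.1 Proof of Lemma 1

Write $I=[u,v]$. The rule is correct with probability $F(v)$ if reviewer $j$ has the long pair, and with probability $F(-u)=1-F(u)$ otherwise. Averaging gives (a). Part (b) follows from $g_j(r)<g_j(J)$ and $g_{j'}(r)<g_{j'}(J)$.

For (c), the interval $I'$ has a subinterval of length $\min\{|I'|,L\}$ inside $[-(K+1)L,(K+1)L]$. The claim follows from $F'(t)\ge e^{-|t|/L}/(4L)$. ∎

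### 4.2 Proof of Theorem 1

We show that the gain is the expectation of a product with one factor per switch. The following lemma supplies enough useful switches, wherever the adversary places the large steps and the disagreements.

**Lemma 2.** *There are a universal constant $c_0>0$ and a randomized polynomial-time rule for constructing plans with the following property. For every $g:[n-1]\to(0,\infty)$ and every $R\subseteq[n-1]$ with $|R|\le c_0n$,*
$$\mathbb E_{\mathcal D}\sum_{k:\,r_k\notin R}\min\Big\{\log\frac{g(J_k)}{g(r_k)},\ \log\frac ep\Big\}\ge c_0\Phi. \tag{5}$$

The lemma is proved in Section 4.2.1.

Fix an instance. After relabeling, the true ranking is uniform and independent of the assignment, and the steps $g_j(r)$ are unchanged. Hence
$$G=\mathbb E_{\mathcal D}\sum_{\sigma\in\operatorname{topo}(D)}\mathbb P(\text{output }\sigma\mid\pi^*=\sigma,\ D,\ \text{plan}). \tag{6}$$

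A plan with $h$ switches has $2^h$ possible outputs, all topological. Whichever of them is true, the arcs of switch $k$ span $\{r_k\}$ and $J_k$. The reviewers are matched to the arcs by a uniform bijection, independent of the ranking and the plan.

Condition on the unordered pair of reviewers at each switch. The matchings within these pairs are then independent and uniform. By Lemma 1(a), each of the $2^h$ rankings is recovered, when true, with probability $\prod_k(1+A_k)/2$, where $A_k$ is the advantage at switch $k$. Therefore
$$G=\mathbb E\prod_k(1+A_k),\qquad \log G\ge\mathbb E\sum_k\log(1+A_k)\ge\frac12\,\mathbb E_{j\ne j'}\,\mathbb E_{\mathcal D}\sum_kA_k(j,j'). \tag{7}$$
The last step uses the fact that the reviewers at any one switch form a uniformly random pair $(j,j')$. By (5), a switch exists with positive probability. Thus $G>1$ on every instance.

Now let $\Lambda\le L$. For at least half of the pairs $(j,j')$, the average of $|\log(g_j(r)/g_{j'}(r))|$ over $r$ is at most $2L$. For such a pair, let $R$ be the set of slots where this quantity exceeds $2L/c_0$. Then $|R|\le c_0n$.

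If $r_k\notin R$, then Lemma 1(b,c) with $K=2/c_0$, together with $L\ge\log(e/p)$, gives
$$A_k(j,j')\ge\frac cL\min\Big\{\log\frac{g_j(J_k)}{g_j(r_k)},\ \log\frac ep\Big\}.$$
Substituting into (7) and applying (5) with $g=g_j$ yields $\log G\ge c\Phi/L$. ∎

#### 4.2.1 Proof of Lemma 2

We encode a uniform DAG through Kahn's topological sort [Kah62]. The result is a weighted parking function [KW66]. Spencer [Spe97] uses a similar balls-in-bins description to count connected graphs.

At each step $t=1,\dots,n$, remove a source $v_t$ of the remaining graph. The *release time* $b(v)$ is the step at which the last in-neighbor of $v$ is removed, with $b(v)=0$ if there is none. We allow any rule that chooses $v_t$ as a function of $b^{-1}(0),\dots,b^{-1}(t-1)$. The number of sources after $t$ steps is
$$s_t=|\{v:b(v)\le t\}|-t .$$
Call $b:[n]\to\{0,\dots,n-1\}$ *feasible* if $s_t\ge1$ for $0\le t<n$. Put
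$$z=|\{v:b(v)>0\}|,\qquad M=\sum_{v:\,b(v)>0}(b(v)-1).$$

A feasible $b$ determines $v_1,\dots,v_n$. The DAGs with release times $b$ are exactly those consisting of the $z$ arcs $v_{b(v)}\to v$ and a subset of the $M$ *optional* arcs $v_i\to v$ with $i<b(v)$. For uniform $D\in\mathcal D$ and feasible $b$, it follows that
$$\mathbb P(b)=\binom{M}{m-z}\Big/|\mathcal D|. \tag{8}$$
Given $b$, the optional arcs that are present form a uniform subset of size $m-z$.

We view item $v$ as a ball in bin $b(v)$. A *window* is a set of bins $(t_0,t_1]\subseteq[n-1]$. *Conditioning on the outside* of a window means fixing which balls lie outside it and their bins. This fixes $z$, $s_{t_0}$, $s_{t_1}$ and the number $B$ of balls inside.

Let $p_0>0$ be a sufficiently small universal constant. Decreasing $c_0$ only weakens the lemma, so we may treat three cases separately.

**Case 1: $p<p_0$ and $m\ge n/20$.**

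We choose small constants $\delta,\varepsilon,\gamma$ in this order, and then $p_0$. Set
$$w=\lfloor p^{-1/10}\rfloor,\qquad \ell=4w^3,\qquad h=\lfloor\gamma w\rfloor .$$
Since $n\ge1/(10p)$, taking $p_0$ small makes $h$ large and $\ell/n$ small.

*Step 1: The plan.* Divide the removal steps into phases $(\tau,\tau+2w]$, where $\tau$ is a multiple of $2w$. By default, remove the source with the earliest release time, breaking ties by label.

A phase is *good* if $s_\tau\ge w$ and at least $2h$ of the bins $\tau+1,\dots,\tau+w$ are occupied. This is known after the first $w$ steps of the phase. In a good phase, let $t_1<\dots<t_{2h}$ be the first $2h$ of these occupied bins. Let $u_i=v_{t_i}$, and let $u_i'$ be the item of least label in bin $t_i$, so that $u_i\to u_i'$ is an arc. In the next $2h$ steps, remove $u_1',\dots,u_{2h}'$.

The plan uses the removal order, with the first $w+2h$ items of each good phase rearranged as
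$$\text{(the other $w-2h$ items)},\quad u_2,u_4,\dots,u_{2h},\quad \underbrace{u_1,u_1',u_3,u_3',\dots,u_{2h-1},u_{2h-1}'}_{\text{core}},\quad u_2',u_4',\dots,u_{2h}' .$$
The $k$th switch of the phase exchanges $u_{2k-1}$ with $u_{2k}$, and $u'_{2k-1}$ with $u'_{2k}$.

The first $w$ items removed in the phase are all sources at time $\tau$, and the $u_i'$ are all sources at time $\tau+w$. So every arc in this block goes from the former group to the latter. Moreover, an arc $u_a\to u_i'$ requires $a\le i$. Under any subset of the switches, $u_i'$ follows all of $u_1,\dots,u_i$ and the other $w-2h$ items. Hence this is a plan.

The $h$ short arcs span distinct slots of the core, and every long arc spans the whole core. For any $g$, at most $\sqrt h$ slots carry more than a $1/\sqrt h$ fraction of the core's total. Thus each good phase has at least $h/2$ switches with
$$g(J_k)/g(r_k)\ge\sqrt h\ge p^{-1/30}. \tag{9}$$

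*Step 2: With probability at least $1/2$, at least $\varepsilon n$ of the bins $1,\dots,n-1$ are occupied.* If $z\le\delta n$, then all arcs end in a set of at most $\delta n$ items. Since $|\mathcal D|\ge\binom Nm$,
$$\mathbb P(z\le\delta n)\le2^n\binom{\lfloor\delta n^2\rfloor}{m}\Big/\binom Nm\le2^n(3\delta)^{n/20}\le\frac14$$
for small $\delta$.

Now condition on the set of items with $b(v)>0$, and suppose its size is $z>\delta n$. Feasibility forces the $i$th largest release time to be at most $n-i$. So the $z!$ bijections from this set onto $\{n-z,\dots,n-1\}$, which are all feasible, maximize $M$ and hence (8). At most $2^n(\varepsilon n)^z$ placements occupy fewer than $\varepsilon n$ bins. Their conditional probability is at most
$$2^n(\varepsilon n)^z/z!\le2^n(e\varepsilon/\delta)^{\delta n}\le\frac14$$
for small $\varepsilon$.

*Step 3: Many windows are moderate.* To the phase starting at $\tau$, associate the window $(\tau-\ell/2,\tau+\ell/2]$, provided it lies in $[n-1]$. Call this window *moderate* if $\varepsilon\ell/4\le B\le4\ell/\varepsilon$ and the balls outside it contribute at least $\varepsilon^2n^2/4$ to $M$.

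Suppose that the event of Step 2 holds. Then at least $\varepsilon n-\ell$ occupied bins lie outside any window, so the condition on $M$ holds for every window.

The windows split into $\ell/(2w)$ families according to $\tau\bmod\ell$. The windows of one family are disjoint and cover all but at most $2\ell\le\varepsilon n/4$ bins. Within a family, the windows with too few balls contain at most $\varepsilon n/4$ occupied bins. The same is true of the windows with too many balls, since there are at most $\varepsilon n/(4\ell)$ of them. Each family therefore has at least $\varepsilon n/(4\ell)$ moderate windows. The expected number of moderate windows is thus at least $\varepsilon n/(16w)$.

*Step 4: A phase with a moderate window is good with probability at least $1/8$.* Condition on the outside of the window, which determines whether it is moderate. Over placements of the inside balls, $M$ varies by at most $B\ell$. A unit decrease of $M$ multiplies (8) by $1-(m-z)/M\ge1-2p/\varepsilon^2$. So the ratio of the probabilities of any two feasible placements is at least
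$$1-2pB\ell/\varepsilon^2\ge1-128\,p^{2/5}/\varepsilon^3\ge\tfrac12 .$$
Let $\mathbb P_0$ place the $B$ balls independently and uniformly in the window. It now suffices to prove that $\mathbb P_0(\text{good}\mid\text{feasible})\ge1/4$. We use three estimates.

First, $\mathbb P_0(\text{feasible})\ge1/\ell$. To see this, subtract $B/\ell$ from each bin count. The resulting sequence sums to zero, so one of its $\ell$ cyclic shifts has nonnegative partial sums. For that shift, the path $s_t$ stays on or above the line joining its two end values, both of which are at least $1$. The law $\mathbb P_0$ is invariant under cyclic shifts.

Second, let $X$ be the number of balls in the first half of the window. Then
$$s_\tau=\tfrac12\big(s_{\tau-\ell/2}+s_{\tau+\ell/2}\big)+X-B/2 .$$
Here $X$ is binomial with parameters $B\ge\varepsilon w^3$ and $1/2$, so $\mathbb P_0(s_\tau\ge w)\ge1/3$ for large $w$. Both this event and feasibility are preserved by moving a ball to an earlier bin. Decreasing events in independent variables are positively correlated [Har60], so $\mathbb P_0(s_\tau\ge w\mid\text{feasible})\ge1/3$.

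Third, the $\mathbb P_0$-probability that fewer than $2h$ of the bins $\tau+1,\dots,\tau+w$ are occupied is at most
$$\binom w{2h}\Big(1-\frac{w-2h}{\ell}\Big)^B\le\binom w{2h}e^{-\varepsilon w/8}\le e^{-\varepsilon w/16}$$
for small $\gamma$. Together, the three estimates give $\mathbb P_0(\text{good}\mid\text{feasible})\ge1/3-\ell e^{-\varepsilon w/16}\ge1/4$.

By Steps 1, 3 and 4, the expected number of switches satisfying (9) is at least $\frac{\varepsilon n}{128w}\cdot\frac h2\ge\varepsilon\gamma n/512$. The slots $r_k$ are distinct, so at most $c_0n$ switches have $r_k\in R$. This proves (5) for small $c_0$.

**Case 2: $p<p_0$ and $m<n/20$.**

Here $n$ is large, since $N>1/p_0$. Call an arc *isolated* if it shares no endpoint with another arc.

Draw $m$ arcs independently and uniformly from the $n(n-1)$ possible arcs. The probability of a repeated arc or a directed cycle is at most
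$$\frac{m^2}{2n(n-1)}+\sum_{k\ge2}\Big(\frac m{n-1}\Big)^k<0.01 .$$
Conditioned on neither occurring, the graph is uniform on $\mathcal D$. Before conditioning, each arc meets another with probability at most $4m/n<1/5$. By Markov's inequality, a uniform $D$ therefore has more than $m/2$ isolated arcs with probability at least $1-0.4/0.99>1/2$.

On this event, form $h\ge m/6$ disjoint pairs of isolated arcs. Each pair is a switch, with one arc designated short and the other long. Off this event, use no switches.

The graph has at least $q=\lceil n/2\rceil$ isolated items. Draw $Y$ uniformly from $[q]$, and list the items in the following order:

1. the upper ends of the long arcs;
2. $Y$ isolated items, then the short arcs one after another, then $q-Y$ further isolated items;
3. the lower ends of the long arcs;
4. all remaining items, in a topological order.

This is a plan. Call the second group the core. Its positions do not depend on $Y$, and every long arc spans it. Each $r_k$ is uniform over $q$ slots of the core.

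At most $\sqrt n+c_0n\le q/2$ of these slots either lie in $R$ or carry more than a $1/\sqrt n$ fraction of the core's total. So with probability at least $1/2$, switch $k$ has $r_k\notin R$ and $g(J_k)/g(r_k)\ge\sqrt n\ge p^{-1/4}$. The left side of (5) is therefore at least $m\log(1/p)/96$.

**Case 3: $p\ge p_0$.**

Always remove the source of least label, and use the removal order for the plan. We distinguish two patterns of arcs among $v_r,v_{r+1},v_{r+2}$.

- *Type 1 at $r$:* the only arcs are $v_r\to v_{r+1}$ and $v_r\to v_{r+2}$. Exchanging the last two items is a switch with short slot $r$.
- *Type 2 at $r$:* the only arcs are $v_r\to v_{r+2}$ and $v_{r+1}\to v_{r+2}$. Exchanging the first two items is a switch with short slot $r+1$.

The plan takes all such switches with $r$ in a uniformly random residue class modulo $3$. Both types have $J=\{r,r+1\}$, so for any $g$, one of them has ratio $g(J)/g(r_k)\ge2$.

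It suffices to find $cn$ values of $r$ at which each type has probability at least $c(1-p)$. Indeed, $R$ meets $\{r,r+1\}$ for at most $2c_0n$ values of $r$, and $\Phi\le n(1-p)/p_0$.

For $n$ bounded by a constant, $r=1$ suffices. Since $2\le m\le N-1$, either pattern on items $1,2,3$ extends to a graph in $\mathcal D$ whose arcs all go from smaller to larger labels. The removal order of that graph is $1,\dots,n$. From now on, let $n$ be large.

Define the *area* $a=\sum_{t=0}^{n-1}(s_t-1)=N-\sum_vb(v)$, so that $M=N-a-z$. A path $(s_t)$ arises from at most $n!$ functions $b$, and $\binom M{m-z}\le\binom{N-a}m$. By (2), (4) and (8), the path has probability at most $p^{-n}(1-p)^a$. Summing over all sequences of $n$ positive integers gives $\mathbb E_{\mathcal D}(1+p)^a\le p^{-3n}$. Jensen's inequality then yields
$$\mathbb E_{\mathcal D}\,a\le C_1(1-p)n,\qquad C_1=6/p_0^2 .$$
Since $N-m=(1-p)N$, we have $\mathbb P(a>(N-m)/2)\le1/4$ for large $n$.

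Let $H=\lceil32(C_1+1)\rceil$, so that $\sum_t\mathbb P(s_t>H)\le n/32$. For $H+1\le r\le n-3$, consider the window with $t_0=r-H-1$ and $t_1=r+2$. At most $n/4$ values of $r$ have $\mathbb P(s_{t_0}>H)+\mathbb P(s_{t_1}>H)>1/4$. Fix any of the other values, of which there are at least $n/2$.

Condition on the outside of this window, and let $a_{\min}$ be the least area compatible with it. With probability at least $1/2$,
$$s_{t_0}\le H,\qquad s_{t_1}\le H,\qquad a_{\min}\le(N-m)/2 .$$
On this event, the window has $H+3$ bins and at most $2H+3$ balls. The number of placements is therefore bounded by a constant.

The path falls by at most one per step. So the least area, and hence the largest value of (8), is attained by
$$s_t=\max\{1,\ s_{t_0}-(t-t_0)\}\qquad(t_0\le t<t_1).$$
This path equals $1$ at times $r-2,\dots,r+1$. Raising either $s_r$ or $s_{r-1}$ to $2$ gives another feasible path, and multiplies (8) by $(N-m-a_{\min})/M\ge(1-p)/2$. Each of the two raised paths thus has conditional probability at least $c(1-p)$.

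If $(s_{r-1},s_r,s_{r+1})=(1,2,1)$, then $v_r$ releases both $v_{r+1}$ and $v_{r+2}$. This is type 1.

If $(s_{r-1},s_r,s_{r+1})=(2,1,1)$, then $v_r$ and $v_{r+1}$ are sources at the same time, and $v_{r+1}$ releases $v_{r+2}$. The optional arc $v_r\to v_{r+2}$ is present with conditional probability $(m-z)/M\ge(m-n)/N\ge p_0/2$. This gives type 2 and completes the proof. ∎

### 4.3 Proof of Theorem 2

We draw the instance at random and bound the average gain by an expected maximum of likelihood ratios. We then control this maximum by a moment whose order is proportional to $L$.

**Step 1: The random instance.** Let $\pi^*$ be uniform and set $x_{\pi^*(r)}=-r$. With $\lambda=L/4$, take
$$f_j(x)=e^{\lambda Z_j}x+U_j .$$
The $U_j$ are independent and uniform on $[0,T]$. The vector $Z$ is drawn with independent coordinates of density $e^{-|t|}/2$, and then conditioned on $\|Z\|_1\le2m$. By Markov's inequality, the conditioning event has probability $\rho\ge1/2$. Every resulting instance has $\Lambda\le2\lambda\|Z\|_1/m\le L$.

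Let $\operatorname{len}_\sigma(e)$ be the number of slots spanned by the pair $e$ under $\sigma$, and put $\mu_\sigma(e)=\lambda^{-1}\log\operatorname{len}_\sigma(e)$. The scores of reviewer $j$ on arc $e$ are equivalent to the higher score together with $\mu_{\pi^*}(e)+Z_j$.

The slopes are bounded. So, at a total variation cost that vanishes as $T\to\infty$, we may replace the higher scores by independent uniform variables on $[0,T]$. The reviewers are exchangeable, so their identities carry no information. What remains is $D$ and a vector distributed as $\mu_{\pi^*}+Z$.

Let $P'_\sigma$ be the density of this vector when $\pi^*=\sigma$, and let $P_\sigma$ be its density without the conditioning on $Z$. As in (6), the average gain of any estimator is at most
$$\mathbb E_{\mathcal D}\int\max_{\sigma\in\operatorname{topo}(D)}P'_\sigma+o(1)\qquad(T\to\infty). \tag{10}$$

**Step 2: Removing the conditioning.** Put $\Gamma(D)=\int\max_{\sigma\in\operatorname{topo}(D)}P_\sigma$, and fix $\sigma_0=\sigma_0(D)\in\operatorname{topo}(D)$. Since $\|\mu_\sigma-\mu_{\sigma_0}\|_1\le m\log n/\lambda$, every $P'_\sigma$ is supported on
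$$E=\{y:\|y-\mu_{\sigma_0}\|_1\le2m+m\log n/\lambda\}.$$
Hence
$$\rho\max_\sigma P'_\sigma\le\mathbf 1_EP_{\sigma_0}+\big(\max_\sigma P_\sigma-P_{\sigma_0}\big).$$
Under $P_{\sigma_0}$, the norm $\|y-\mu_{\sigma_0}\|_1$ has the Gamma$(m,1)$ law. Its density on $[2m,\infty)$ is at most $(2m)^{m-1}e^{-2m}/(m-1)!\le(2/e)^m$. Integrating gives
$$\int\max_\sigma P'_\sigma\le1+\frac{2(2/e)^m\,m\log n}{\lambda}+2(\Gamma(D)-1)\le1+\frac{C\Phi}L+2(\Gamma(D)-1). \tag{11}$$
For the last inequality, use $\log n\le C\log(1/p)$ when $m\le n$, and $\Phi\ge n/N\ge2/m$ when $m>n$.

It remains to prove that
$$\mathbb E_{\mathcal D}\,\Gamma(D)\le\exp(C\Phi/L). \tag{12}$$
Given (12), the quantity (10) is at most $\exp(C\Phi/L)$ for a larger $C$ and large $T$. Some instance then has gain at most this average.

If $m\le n$, then (12) follows from $P_\sigma\le\exp(m\log n/\lambda)P_{\sigma_0}$. If $m>n$ and $L<80$, it follows from
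$$\mathbb E_{\mathcal D}\Gamma(D)\le\mathbb E_{\mathcal D}|\operatorname{topo}(D)|=1/P_{\rm ord}\le e^\Phi .$$
So assume that $m>n$ and $\alpha:=L/80\ge1$.

**Step 3: Moments of the likelihood ratio.** Shifting one coordinate of the unconditioned density by $t$ gives a likelihood ratio with mean $1$ and values in $[e^{-|t|},e^{|t|}]$. By convexity, its $\alpha$th moment is at most that of the mean-one law on these two endpoints, which is
$$\frac{\cosh((\alpha-1/2)t)}{\cosh(t/2)}\le\cosh(\alpha t).$$
Write $\Delta_e=\log(\operatorname{len}_\sigma(e)/\operatorname{len}_{\sigma_0}(e))$ and note that $\alpha/\lambda=1/20$. Applying Jensen's inequality and bounding a maximum by a sum, we obtain
$$\Gamma(D)^\alpha\le\sum_{\sigma\in\operatorname{topo}(D)}\ \prod_{e\in D}\cosh(\Delta_e/20). \tag{13}$$

**Step 4: A deterministic inequality.** We claim that any two rankings $\sigma,\sigma_0$ at distance $d$ satisfy
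$$\sum_{\text{all pairs }e}\big(\cosh(\Delta_e/20)-1\big)\le d/2 . \tag{14}$$
Let $\psi(x)=\min\{x^2,\sqrt x\}$. If $\exp|\Delta|=1+x$, then comparing power series gives
$$100\big(\cosh(\Delta/20)-1\big)\le\cosh(\Delta/2)-1=\frac{(\sqrt{1+x}-1)^2}{2\sqrt{1+x}}\le\psi(x).$$

Let $u_i$ be the distance between the two positions of item $i$. This item belongs to at least $u_i$ discordant pairs, so $\sum_iu_i\le2d$ (an inequality from [DG77]).

Charge each pair to an endpoint $i$ with the larger $u_i$. If the smaller of the pair's two lengths is $k$, then $x\le2u_i/k$. For given $i$ and $k$, there are at most four such pairs. The total of $\psi(x)$ charged to $i$ is therefore at most
$$4\sum_{k\ge1}\psi(2u_i/k)\le4\int_0^\infty\psi(2u_i/t)\,dt=24u_i .$$
The left side of (14) is thus at most $48d/100$, which proves the claim.

**Step 5: Summing over graphs.** Fix $\sigma$ and $\sigma_0$ at distance $d$. The graphs for which both rankings are topological correspond to the $m$-subsets of the $N-d$ concordant pairs. There are none unless $m\le N-d$.

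Maclaurin's inequality says that the average product of nonnegative numbers over $m$-subsets is at most the $m$th power of their mean. Together with (14), it gives
$$\sum_{D:\ \sigma,\sigma_0\in\operatorname{topo}(D)}\ \prod_{e\in D}\cosh(\Delta_e/20)\le\binom{N-d}m\Big(1+\frac d{2(N-d)}\Big)^m\le\binom Nm\theta^d .$$
For $p\le1/2$, we take $\theta=e^{-p/2}$ and use the second bound in (2). For $p>1/2$, we take $\theta=\sqrt e\,(1-p)$ and use the first bound in (2).

In both cases $(1-\theta)^{-1}\le p^{-10}$. In the first case this holds because $1-\theta\ge p/4\ge p^3$. In the second it holds because $-\log(1-\theta)\le\theta/(1-\theta)\le10(1-p)$.

Now average (13) over $D$, and bound the term for $\sigma_0(D)$ by the sum over all topological $\sigma_0$. By (3) and (4),
$$\mathbb E_{\mathcal D}\,\Gamma(D)^\alpha\le\frac{n!\binom Nm}{|\mathcal D|}\,p^{-10n}\le p^{-11n}.$$
Jensen's inequality gives $\mathbb E_{\mathcal D}\Gamma(D)\le\exp(880\,\Phi/L)$, which is (12). ∎

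## 5 Discussion

The advantage of ratings over rankings accumulates across items. The guarantee is unaffected by how lenient the reviewers are, and its exponent decays only with the logarithm of their disagreement about step sizes.

Several questions remain open. When $p\to0$ and $L$ is much smaller than $\log(1/p)$, Theorem 1 still gives a gain of $\exp(c\min\{m,n\})$, but this no longer matches Theorem 2. Our hard instances use large offsets, so the optimal gain on a bounded integer scale could exceed our lower bound. We have no matching converse for the Kendall-tau result below. Finally, we have not treated noisy scores or reviewers who evaluate more than two items.

# Appendix: Extensions

Throughout the appendix, we fix $\eta\in(0,1/2)$ and assume that $\eta\le p\le1-\eta$ and $n\ge n_0(\eta)$. Constants may depend on $\eta$.

## A Ranking under Kendall-tau distance

Exact recovery is a rare event, so it is natural to ask whether the advantage also appears in the typical error. Let $d_{\rm ord}$ be the least expected Kendall-tau distance of an ordinal estimator under a uniform $\pi^*$. Theorem 7 of [WS19] gives a strict improvement on $d_{\rm ord}$ of unspecified size. We obtain a relative improvement that is independent of $n$.

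**Theorem 3.** *For every $L\ge1$, there is a cardinal estimator whose expected Kendall-tau distance is less than $d_{\rm ord}$ on every instance, and at most $(1-c/L)\,d_{\rm ord}$ on every instance with $\Lambda\le L$. It runs in polynomial time apart from one call to an optimal ordinal estimator.*

### A.1 Proof of Theorem 3

We use switches whose positions are determined by $D$, an idea related to the posts of a random graph order [ABBJ94]. A set $X$ of three items is a *separated triple* if the following hold.

- It induces exactly two arcs, with a common tail (type 1) or a common head (type 2).
- There are items $u$ and $v$ with arcs $u\to i\to v$ for all $i\in X$.
- Every remaining item has a directed path to $u$ or from $v$.

Such a triple occupies the same positions $r,r+1,r+2$ in every topological ordering. It forms a switch of its type, as in Case 3 of Section 4.2.1.

Reversing the two inner arcs is a bijection between graphs with a separated triple of type 1 at $r$ and graphs with one of type 2 at $r$. This bijection preserves $|\operatorname{topo}(D)|$. So the two types at $r$ are equally likely, both for uniform $D$ and for the observed graph.

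**Lemma 3.** *With probability at least $1-e^{-c\sqrt n}$, the observed graph has at least $cn$ separated triples in each residue class of $r$ modulo $3$.*

The lemma is proved in Section A.2.

For reviewers $j\ne j'$, let $I_{r,1},I_{r,2}$ and $A_{r,1},A_{r,2}$ be the intervals and advantages of the two types at $r$. By Lemma 1(b), the two intervals share a point, and one of them has length at least $\log2$. Applying Lemma 1(c) to their union gives
$$A_{r,1}+A_{r,2}\ge\frac{e^{-K-1}\log2}{4L}\quad\text{whenever $I_{r,1}$ or $I_{r,2}$ meets }[-KL,KL]. \tag{15}$$

Run the estimator of Section 3.2 with the following plan. The ordering is the output of an optimal ordinal estimator. It is topological, because exchanging the endpoints of a violated arc strictly reduces the distance to every topological ordering. The switches are the separated triples in a uniformly random residue class modulo $3$.

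Each switch exchanges two adjacent items, so it affects only that pair's contribution to the distance. Given $D$, the ordinal estimator misorders this pair with probability $1/2$, whereas rule (1) does so with probability $(1-A)/2$. Let $q_r$ be the probability that the observed graph has a separated triple of type 1 at $r$. The expected distance of our estimator is then
$$d_{\rm ord}-\frac16\sum_rq_r\,\mathbb E_{j\ne j'}[A_{r,1}+A_{r,2}].$$
Lemma 3 gives $\sum_rq_r\ge c_1n$ for some constant $c_1>0$. So the improvement is always strict.

Suppose that $\Lambda\le L$. For at least half of the pairs $(j,j')$, all but at most $c_1n/2$ slots satisfy $|\log(g_j(r)/g_{j'}(r))|\le4L/c_1$. At these slots, (15) applies with $K=4/c_1$. Since $q_r\le1$, the improvement is at least $cn/L$.

Finally, by (2) and (3), any estimator $\widehat\pi$ that outputs a topological ordering satisfies
$$\mathbb E(1+p)^{d(\widehat\pi,\pi^*)}\le\sum_\sigma(1-p^2)^{d(\sigma,\pi^*)}\le p^{-2n}.$$
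Hence $d_{\rm ord}\le Cn$ by Jensen's inequality, and the theorem follows. ∎

### A.2 Proof of Lemma 3

Identify items with their true positions. First suppose that each pair is compared independently with probability $p$. Let $\ell=\lfloor\sqrt n\rfloor$. For $\ell+2\le r\le n-\ell-3$, let $E_r$ be the event that all of the following hold.

- The triple at $r$ has the type 1 pattern.
- Positions $r-1$ and $r+3$ are both compared with all three of its members.
- For each $k\in[\ell]$, position $r-1-k$ has a neighbor among the next $k$ positions, and position $r+3+k$ has a neighbor among the previous $k$ positions.

These conditions involve disjoint sets of pairs, so
$$\mathbb P(E_r)\ge\eta^9\prod_{k\ge1}\big(1-(1-\eta)^k\big)^2>0 .$$
Events whose indices agree modulo $3(2\ell+5)$ are independent, and each such class has order $\sqrt n$ members. Apply Hoeffding's inequality to each class and take a union bound. Except with probability $e^{-c\sqrt n}$, at least $cn$ of the events occur in each residue class modulo $3$.

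Also, except with probability $2n(1-\eta)^\ell$, every position $i\le n-\ell$ has a neighbor among the next $\ell$ positions, and every position $i>\ell$ has one among the previous $\ell$. If this holds and $E_r$ occurs, then every position before $r-1$ has a directed path to $r-1$, and every position after $r+3$ has one from $r+3$. The triple at $r$ is then separated.

Our model is obtained by conditioning on exactly $m$ comparisons. Since $m$ is the mode of their number, this multiplies the failure probability by at most $N+1$. That factor is absorbed by decreasing $c$. ∎

## B Adapting to simple models of miscalibration

Wang and Shah ask for estimators that keep their dominance guarantee and also perform well when a simple model holds. We obtain this for any model-based estimator. Define the *dynamic range* of an instance as the ratio of the largest to the smallest of the differences $f_j(x_i)-f_j(x_{i'})$, over all $j$ and all $x_i>x_{i'}$.

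**Theorem 4.** *For every cardinal estimator $\widehat\pi$, there is an estimator $\widetilde\pi$ with the following properties.*

*(a) It has gain $G>1$ on every instance.*

*(b) On every instance with dynamic range at most $e^{\sqrt n}$, it returns the output of $\widehat\pi$ with probability at least $1-2e^{-c\sqrt n}$.*

*It runs in polynomial time apart from one call to $\widehat\pi$.*

For example, under additive biases, the score differences determine the ranking whenever the comparison graph is connected. Theorem 4 therefore gives a strictly dominant estimator that recovers the ranking with probability tending to $1$ on additive instances of dynamic range at most $e^{\sqrt n}$. In contrast, $P_{\rm ord}\le e^{-cn}$, by Theorem 1 and the bound $G\le1/P_{\rm ord}$.

### B.1 Proof of Theorem 4

The idea is to use the gain from the switches to pay for the risk of trusting $\widehat\pi$.

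Set $L=\sqrt n$. Run the estimator of Section 3.2 with any topological ordering, taking as switches the separated triples in a uniformly random residue class modulo $3$. Let $\beta$ be the number of switches whose two observed score differences are within a factor $e^L$ of each other. With probability $\exp(-\beta/(400L))$, output the ranking so obtained. Otherwise output $\widehat\pi$.

If the dynamic range is at most $e^L$, then $\beta$ counts every switch. Part (b) follows from Lemma 3.

For part (a), let $\chi_k$ indicate that the interval of switch $k$ meets $[-L,L]$. For a given switch, this depends only on its unordered pair of reviewers. Up to sign, the observed log-ratio of the two score differences is an endpoint of that interval. Hence $\beta\le\sum_k\chi_k$.

Count no successes from $\widehat\pi$, and repeat the derivation of (7). This gives
$$G\ge\mathbb E\prod_k(1+A_k)\,e^{-\chi_k/(400L)}.$$
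Let $q_r'$ be the probability that a uniform $D\in\mathcal D$ has a separated triple of type 1 at $r$. It equals the corresponding probability for type 2. Writing $\chi_{r,1}$ and $\chi_{r,2}$ for the indicators of the two types, Jensen's inequality gives
$$\log G\ge\frac13\sum_rq'_r\,\mathbb E_{j\ne j'}\Big[\frac{A_{r,1}+A_{r,2}}2-\frac{\chi_{r,1}+\chi_{r,2}}{400L}\Big].$$

If either indicator equals $1$, then (15) with $K=1$ gives $A_{r,1}+A_{r,2}\ge1/(50L)$. So the bracket is always at least $(A_{r,1}+A_{r,2})/4>0$. By Lemma 3, some graph in $\mathcal D$ has a separated triple, so some $q'_r$ is positive. Therefore $G>1$. ∎
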